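\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\mR}{\mathbb R}
\newcommand{\mN}{\mathbb N}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mL}{\mathbb L}
\newcommand{\mB}{\mathbb B}
\newcommand{\mW}{\mathbb W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
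\newcommand{\sH}{\mathscr H}
\newcommand{\sL}{\mathscr L}
\newcommand{\fM}{\mathfrak M}
\newcommand{\bX}{\mathbf X}
\allowdisplaybreaks

\begin{document}

\title[Superposition and uniqueness for Zakai equations]{Superposition and the sharp sensor modulus for uniqueness of the space-distribution dependent Zakai equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Zakai equation on $\mR^n\times\cP_2(\mR^n)$ for a McKean-Vlasov signal with correlated noise. The signal coefficients grow linearly, have an Osgood modulus $\omega$ and may degenerate. The sensor is bounded and does not depend on the observation. Solutions are signed measures whose total variation has bounded second moments. We first show that strong solutions are unique for every such Borel sensor. Next we prove that every solution of the Fokker-Planck equation on the space of measures comes from a weak solution of the Zakai equation. For each initial law, uniqueness for the former equation is equivalent to uniqueness in law and to pathwise uniqueness for the latter. These properties hold if the noises are independent, or if the sensor locally has modulus $C\omega$. Lastly, for every modulus violating Osgood's condition, we construct a Gaussian signal and a sensor with that modulus for which they all fail, even among nonnegative solutions.
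\end{abstract}

\maketitle

\section{Introduction}

The coefficients of a McKean-Vlasov stochastic differential equation (SDE) involve the law of the solution as well as its position. The natural Markov process is therefore the pair formed by the position and the law, and it lives in the infinite dimensional space $E=\mR^n\times\cP_2(\mR^n)$. For well-posedness beyond Lipschitz coefficients, see Ding and Qiao \cite{DQ}.

In nonlinear filtering one looks for the conditional law of a hidden signal given a noisy observation. The unnormalized conditional law solves the Zakai equation, and one wants to know whether it is the only solution. Classical answers for nonnegative solutions are due to Kurtz and Ocone \cite{KO}, Bhatt, Kallianpur and Karandikar \cite{BKK}, and Lucic and Heunis \cite{LH}. Coghi and Gess \cite{CG}, for stochastic Fokker-Planck equations, and Crisan and Pardoux \cite{CP} argue by duality with backward stochastic PDEs, which requires several derivatives of the coefficients. Xiong, Xu and Yang \cite{XXY} treat unbounded random coefficients with independent noises. A second question is whether solutions of the Fokker-Planck equation on the space of measures lift to solutions of the stochastic equation. Such superposition principles were proved by Lacker, Shkolnikov and Zhang \cite{LSZ} and Rehmeier \cite{Re} for stochastic Fokker-Planck equations, and by Qiao \cite{Q} and Feng and Ma \cite{FM} for Zakai equations. These four papers concern nonnegative measures on Euclidean spaces.

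We take up both questions for the model of Liu and Qiao \cite{LQ}. Let $W,V$ be independent Brownian motions of dimensions $d,m$, and consider on $[0,T]$
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X_t&=b_1(t,X_t,\sL_{X_t})\dif t+\sigma_0(t,X_t,\sL_{X_t})\dif W_t+\sigma_1(t,X_t,\sL_{X_t})\dif V_t,\\
\dif Y_t&=b_2(t,X_t,\sL_{X_t})\dif t+\sigma_2(t)\dif V_t .
\end{aligned}\right.
\end{equation}
Here $\sL_{X_t}$ is the law of $X_t$, $X_0$ is square integrable, and $X_0,Y_0,W,V$ are independent. We call $h=\sigma_2^{-1}b_2$ the \emph{sensor}. A solution of the Zakai equation is \emph{strong} if it is adapted to the initial information and the driving Brownian motion. A \emph{weak} solution may be adapted to a larger filtration.

Liu and Qiao prove that nonnegative strong solutions are unique, provided that a filtered martingale problem has a unique solution \cite[Theorem 4.9]{LQ}. They also show that the marginals of a weak solution solve a Fokker-Planck equation, and that uniqueness for this equation, from all starting times and laws, gives uniqueness in law \cite[Theorem 5.5]{LQ}. They leave the converse open \cite[Remark 5.6]{LQ}, and they do not decide when the Fokker-Planck equation has a unique solution.

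We assume that the signal coefficients have linear growth and an Osgood modulus $\omega$, and that $h$ is bounded and Borel. This covers the setting of those theorems. Our solutions $\Sigma_t$ are signed measures with $\sup_t\mE\|\Sigma_t\|^2<\infty$, a bound that is automatic for the solutions in \cite{LQ}. We prove the following.
\begin{enumerate}[(1)]
\item Strong solutions are unique, with no hypothesis on a filtered martingale problem (Theorem \ref{strong}).
\item Superposition holds in both directions. For each single initial law, uniqueness for the Fokker-Planck equation, uniqueness in law and pathwise uniqueness of weak solutions are equivalent (Theorem \ref{super}).
\item These properties hold if $\sigma_1=0$, or if $h$ has modulus $C\omega$ on bounded sets. Every weak solution is then the mixture, with respect to its initial value, of the filters started from points of $E$ (Theorem \ref{weak}).
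\item Osgood's condition is exactly the right condition on the modulus of the sensor. For every other modulus, the three properties fail for some Gaussian signal in the plane. They also fail for an autonomous signal with smooth coefficients and a sensor that is H\"older continuous of every order below one (Theorem \ref{counter}).
\end{enumerate}
Thus, under the assumptions of \cite{LQ}, the filter is always the only strong solution, but it need not be the only weak one.

The uniqueness proofs rest on a total variation estimate for signed solutions of linear equations on $\mR^k\times\cP_2(\mR^k)$. Its closest predecessor known to us is the theorem of Ambrosio and Bernard \cite{AB} on first order equations in Euclidean space. We sample $N$ particles from the measure variable, a device used for Bellman equations in \cite{CGKPR}. The difficulty is to obtain bounds independent of $N$ when the coefficients are neither bounded nor differentiable and the measures have only second moments. Other borrowed ideas are credited where they are used.

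Section \ref{pre} collects notation and a regularization lemma. Section \ref{tv} contains the total variation estimate. Pathwise uniqueness is proved in Section \ref{uni} and superposition in Section \ref{sup}. The counterexamples are in Section \ref{nec}, and Section \ref{con} concludes.

The letter $C$ stands for a finite constant, not always the same one.

\section{Preliminary}\label{pre}

\subsection{Notation}

For matrices, $\|\cdot\|$ is the Hilbert-Schmidt norm, $A^*$ is the transpose and $A:B=\operatorname{tr}(AB^*)$. Let $\cP_2(\mR^k)$ be the set of probability measures with $\|\mu\|_2^2=\int|u|^2\mu(\dif u)<\infty$, with the Wasserstein distance $\mW_2$. For points $e=(x,\mu)$, $e'=(x',\mu')$ of the Polish space $E_k=\mR^k\times\cP_2(\mR^k)$, put
$$
\varrho(e,e')^2=|x-x'|^2+\mW_2(\mu,\mu')^2,\qquad |e|^2=|x|^2+\|\mu\|_2^2 .
$$
We write $E=E_n$. The set $\fM(E_k)$ of finite signed measures carries the total variation norm $\|\cdot\|$, and the $\sigma$-field generated by the integrals $\la\nu,F\ra$ of bounded Borel functions. By the Jordan decomposition it is a standard Borel space. We fix a smooth $\chi:\mR\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

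\begin{definition}
A modulus is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\geq r$. It is an Osgood modulus if $\int_0^1\dif r/\omega(r)=\infty$. A drift and diffusion pair $(b,\sigma)$ has modulus $\omega$ on a subset of $E_k$ if, for all $t$ and all $e,e'$ in this subset,
$$
|b(t,e)-b(t,e')|\leq\omega(r),\qquad \|\sigma(t,e)-\sigma(t,e')\|^2\leq r\omega(r),\qquad r=\varrho(e,e').
$$
It has linear growth if $|b(t,e)|+\|\sigma(t,e)\|\leq C(1+|e|)$.
\end{definition}

A modulus is nondecreasing and $\omega(r)/r$ is nonincreasing. So for $\eps>0$ and $\lambda=\omega(\eps)/\eps$,
\begin{equation}\label{mod}
\omega(r)\leq\lambda(r+\eps),\qquad \sqrt{r\omega(r)}\leq\sqrt\lambda\,(r+\eps),\qquad \sqrt{r\omega(r)}\leq\omega(r).
\end{equation}

\subsection{Test functions on $\mR^k\times\cP_2(\mR^k)$}

Let $\cT_k$ be the linear span of the functions
\begin{equation}\label{test}
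F(z_0,\mu)=\int\psi(\|\mu\|_2^2,z_0,z_1,\dots,z_N)\,\mu(\dif z_1)\cdots\mu(\dif z_N),
\end{equation}
where $N\geq0$ and the kernel $\psi=\psi(a,z)$ is smooth with compact support. This is an algebra. Its bounded pointwise limits include $1$, $\phi(x)$ and $\la\mu,\phi\ra$ for $\phi\in C_c^\infty(\mR^k)$. Hence it separates $\fM(E_k)$, by the monotone class theorem.

Given two Borel pairs $(\beta,\alpha)$ and $(b,\sigma)$ of linear growth, define
\begin{align*}
\cA_tF(x,\mu)&=\beta(t,x,\mu)\cdot\partial_xF+\tfrac12\alpha\alpha^*(t,x,\mu):\partial_x^2F\\
&\quad+\int\Big(b(t,u,\mu)\cdot\partial_\mu F(u)+\tfrac12\sigma\sigma^*(t,u,\mu):\partial_u\partial_\mu F(u)\Big)\mu(\dif u),
\end{align*}
where $\partial_\mu$ is the $L$-derivative \cite{CD}. On the functions \eqref{test} this reads
\begin{equation}\label{gen}
\cA_tF=\int\Big(L_t^\mu\psi+\partial_a\psi\int\big(2u\cdot b+\|\sigma\|^2\big)(t,u,\mu)\,\mu(\dif u)\Big)\dif\mu^{\otimes N}.
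\end{equation}
Here, with $D_i$ the gradient in $z_i$,
$$
L_t^\mu=\sum_{i=0}^N\Big(\hat b^i\cdot D_i+\tfrac12\hat\sigma^i\hat\sigma^{i*}:D_{ii}^2\Big),
$$
where $(\hat b^0,\hat\sigma^0)=(\beta,\alpha)(t,z_0,\mu)$ and $(\hat b^i,\hat\sigma^i)=(b,\sigma)(t,z_i,\mu)$ for $i\geq1$. For fixed $N$ and kernels supported in a fixed ball, it follows that
\begin{equation}\label{c2}
|F|+|\cA_tF|+|\alpha^*\partial_xF|\leq C\|\psi\|_{C^2}.
\end{equation}

\subsection{Regularization with constants free of the dimension}

Let $H$ be a finite dimensional Euclidean space and $[z]=(1+|z|_H^2)^{1/2}$. Derivatives on $H$ are measured in operator norm. Part (i) below is the regularization of Lasry and Lions \cite{LL}.

\begin{lemma}\label{reg}
(i) If $f$ is $L$-Lipschitz and $\rho>0$, there is a smooth $f^\rho$ with $\inf f\leq f^\rho\leq\sup f$ and
$$
|f^\rho-f|\leq2L\rho,\qquad|Df^\rho|\leq L,\qquad|D^2f^\rho|\leq L/\rho .
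$$
It vanishes at distance more than $7\rho$ from the support of $f$.

(ii) If $f$ is continuous, $0<\eps\leq1$ and $|f(z)-f(z')|\leq L(|z-z'|_H+\eps)$, there is a smooth $f_\eps$ such that, with an absolute constant $C$,
$$
|f_\eps-f|\leq CL\eps[z],\qquad|Df_\eps|\leq CL,\qquad|D^2f_\eps|\leq\frac{CL}{\eps[z]} .
$$

Higher derivatives are bounded in terms of their order, $L,\rho,\eps$ and $\dim H$. Both constructions preserve Borel dependence on a parameter.
\end{lemma}

\begin{proof}
(i) Consider
$$
z\mapsto\sup_w\inf_v\Big\{f(v)+\frac L{4\rho}|v-w|_H^2-\frac L{2\rho}|w-z|_H^2\Big\}.
$$
This function is $L$-Lipschitz and within $L\rho$ of $f$. Adding $L|z|_H^2/(2\rho)$ makes it convex, and subtracting the same quantity makes it concave. Only $|v-w|_H\leq4\rho$ and $|w-z|_H\leq2\rho$ matter in the formula. Convolve it with a smooth probability density supported in the ball of radius $\rho$.

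(ii) The function $g(z)=\inf_v(f(v)+L|v-z|_H)$ is $L$-Lipschitz and within $L\eps$ of $f$. Take a smooth partition of unity $\chi_j(z)=\varphi(\log_2[z]-j)$, $j\geq0$, with $\varphi$ supported in $(-1,1)$. Then $|D^l\chi_j|\leq C[z]^{-l}$ for $l=1,2$. Set $f_\eps=\sum_j\chi_j\,g^{2^j\eps}$. At each $z$ at most two terms are present, and for them $2^j$ is comparable to $[z]$. The bounds follow from (i), Leibniz's rule and $\sum_jD^l\chi_j=0$.

All infima and suprema can be taken over a countable dense set, which gives measurability.
\end{proof}

\section{A total variation estimate for space-distribution dependent linear equations}\label{tv}

This section is deterministic. Its result will be applied to first and second moments of solutions of the Zakai equation.

\begin{theorem}\label{key}
Let $(\beta,\alpha)$ and $(b,\sigma)$ be Borel pairs of linear growth, and let $\omega$ be an Osgood modulus. Suppose that $(b,\sigma)$ has modulus $\omega$ on $E_k$, and that on each bounded set $(\beta,\alpha)$ has modulus $C\omega$ for some $C$. Let $(\nu_t)$, $(g_t)$ be measurable, norm bounded families in $\fM(E_k)$ with
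\begin{equation}\label{lin}
\la\nu_t,F\ra=\la\nu_0,F\ra+\int_0^t\big(\la\nu_s,\cA_sF\ra+\la g_s,F\ra\big)\dif s,\qquad F\in\cT_k,\ t\in[0,T].
\end{equation}
Then $\|\nu_t\|\leq\|\nu_0\|+\int_0^t\|g_s\|\dif s$. In particular, if $\nu_0=0$ and $g_t=c(t,\cdot)\nu_t$ for a bounded Borel function $c$, then $\nu_t=0$ for all $t$.
\end{theorem}

\begin{proof}
The last assertion follows from the first by Gronwall's lemma.

\emph{Step 1: localization and particles.}
Put $\chi_l=\chi(\|\mu\|_2^2/l)$ for $l\geq1$. By \eqref{gen}, $\chi_l\nu_t$ solves \eqref{lin} with source $\chi_lg_t+(\cA_t\chi_l)\nu_t$, and $|\cA_t\chi_l|\leq C1_{\{\|\mu\|_2^2\geq l\}}$ uniformly in $l$. By dominated convergence it suffices to treat $\chi_l\nu_t$. So we assume that all $\nu_t,g_t$ are concentrated on $\{\|\mu\|_2\leq R_0\}$.

Fix $R\geq R_0+7$. After multiplying $\omega$ by a constant, $(\beta,\alpha)$ has modulus $\omega$ on $\{|e|\leq6R\}$. Below, $C$ and $C_0$ may depend on $R$ and on $\bar\nu=\sup_t\|\nu_t\|$, but not on $N$ or $\eps$. Constants written $C_*$ depend only on the growth constants and the sizes of the matrices $\alpha,\sigma$.

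Let $H=(\mR^k)^{N+1}$ with $|z|_H^2=\sum_iw_i|z_i|^2$, where $w_0=1$ and $w_i=1/N$ for $i\geq1$. Put
\begin{gather*}
\mu^z=\frac1N\sum_{i=1}^N\delta_{z_i},\qquad\iota(z)=(z_0,\mu^z),\\
\Pi_iz=(z_i,z_1,\dots,z_N),\qquad\kappa_i(z)=[\Pi_iz].
\end{gather*}
The map $\iota:H\to E_k$ is $1$-Lipschitz, $|\iota(z)|=|z|_H$, and
\begin{equation}\label{pi}
\sum_{j=0}^Nw_j|\Pi_jz|_H^2\leq3|z|_H^2,\qquad\frac1N\sum_{j=1}^N|\Pi_jz|_H^2\leq2|\Pi_iz|_H^2\quad(0\leq i\leq N).
\end{equation}
Define $M_t(\dif\mu,\dif z)=\nu_t(\dif z_0,\dif\mu)\mu(\dif z_1)\cdots\mu(\dif z_N)$, and define $G_t$ from $g_t$ in the same way. Then \eqref{lin} gives
\begin{equation}\label{lift}
\la M_t,\psi\ra-\la M_s,\psi\ra=\int_s^t\big(\la M_r,L_r^\mu\psi\ra+\la G_r,\psi\ra\big)\dif r,\qquad\psi\in C_c^\infty(H).
\end{equation}
Write $\Delta=\mW_2(\mu,\mu^z)$. The integral $\int\Delta^2\dif\mu^{\otimes N}$ is at most $4\|\mu\|_2^2$, and it tends to $0$ by the law of large numbers in $\cP_2$. Therefore
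\begin{equation}\label{lln}
\lim_{N\to\infty}\int_0^T\la|M_r|,\Delta^2\ra\dif r=0 .
\end{equation}

\emph{Step 2: a smooth particle system.}
Take $\eps\in(0,1)$ such that
$$
\lambda:=\omega(\eps)/\eps\leq\eps^{-1/32},
$$
and put $\delta=\eps^{1/2}$ and $\rho=\eps^{3/4}$. Then $\lambda\geq1$ and $\lambda\eps\leq\lambda\delta\leq1$. Let $\pi$ be the projection of $H$ onto its ball of radius $5R$. By \eqref{mod}, Lemma \ref{reg}(ii) applies to the entries of $(\beta,\alpha)(t,\iota(\pi z))$ and of $(b,\sigma)(t,\iota(z))$, with $L=\lambda$ for drifts and $L=\sqrt\lambda$ for diffusions. Call the first regularized pair $(b^0,\sigma^0)$. For $i\geq1$, let $(b^i,\sigma^i)$ be the second regularized pair composed with $\Pi_i$. For all $i$ and $\xi\in H$,
\begin{equation}\label{coef}
\begin{gathered}
|b^i|+\|\sigma^i\|\leq C_*\kappa_i,\qquad|Db^i\xi|+\sqrt\lambda\,\|D\sigma^i\xi\|\leq C\lambda|\Pi_i\xi|_H,\\
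|D^2b^i[\xi,\xi]|+\|D^2\sigma^i[\xi,\xi]\|\leq\frac{C\lambda}{\eps}\,\frac{|\Pi_i\xi|_H^2}{\kappa_i}.
\end{gathered}
\end{equation}
Consider $\dif Z^i=b^i(t,Z)\dif t+\sigma^i(t,Z)\dif W^i$, $0\leq i\leq N$, with independent Brownian motions. Denote its generator by $A_t$ and its transition operators by $Q_{r,t}$. All derivatives of positive order of the coefficients are bounded. So $Z$ depends smoothly on its starting point, and the backward Kolmogorov equation holds in integrated form for smooth data with bounded derivatives \cite[Chapter 2]{Kr}.

Start $Z$ from $z$ at time $r$. Let $\xi_t$ and $\eta_t$ be its first and second derivatives in a direction $\xi$. For $r\leq t\leq r+\delta$,
\begin{equation}\label{mom}
\begin{gathered}
\mE|\xi_t|_H^2\leq\exp(2C_0\lambda(t-r))|\xi|_H^2,\qquad\mE|Z_t-z|_H^2\leq C\delta[z]^2,\\
\mE|\Pi_i\xi_t|_H^8\leq C|\Pi_i\xi|_H^8,\qquad\mE\,\kappa_i(Z_t)^{-4}\leq C\kappa_i(z)^{-4}.
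\end{gathered}
\end{equation}
Indeed, by \eqref{pi} and \eqref{coef}, the $H$-valued process $\Pi_i\xi_t$ has drift of norm at most $C\lambda|\Pi_i\xi_t|_H$, and its diffusion coefficient has Hilbert-Schmidt norm at most $C\sqrt\lambda|\Pi_i\xi_t|_H$. For $\Pi_iZ_t$ both norms are at most $C\kappa_i(Z_t)$. The second order term in It\^o's formula is bounded by the operator norm of the Hessian times the squared Hilbert-Schmidt norm of the diffusion coefficient. Since $\Pi_0$ is the identity, Gronwall's lemma gives all of \eqref{mom} with constants free of $N$.

The process $\eta$ starts from $0$ and solves the same linear equation as $\xi_t$, with the forcing terms $D^2b^i[\xi_t,\xi_t]$ and $D^2\sigma^i[\xi_t,\xi_t]$. Hence
$$
\frac{\dif}{\dif t}\mE|\eta_t|_H^2\leq C\lambda\,\mE|\eta_t|_H^2+\frac{C\lambda^2}{\eps^2}\sum_iw_i\,\mE\frac{|\Pi_i\xi_t|_H^4}{\kappa_i(Z_t)^2}.
$$
The Cauchy-Schwarz inequality and \eqref{mom} now yield
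\begin{equation}\label{eta}
\mE|\eta_t|_H^2\leq\frac{C\lambda^2\delta}{\eps^2}\sum_iw_i\frac{|\Pi_i\xi|_H^4}{\kappa_i(z)^2}.
\end{equation}

\emph{Step 3: the error in the generator.}
Let $\psi$ be $L$-Lipschitz on $H$ with $1\leq L\leq\eps^{-1/16}$. Suppose that $|\psi|\leq1$ and that $\psi=0$ for $|z|_H\geq R$. For $0\leq t-r\leq\delta$ put
$$
v_r=Q_{r,t}\psi^\rho,\qquad\zeta(z)=\chi\big(|z|_H^2/(9R^2)\big),\qquad\Theta=1+\Delta^2/\eps^2 .
$$
Then $|v_r|\leq1$ and $|Dv_r|\leq L\exp(C_0\lambda(t-r))\leq CL$. We claim that
\begin{equation}\label{err}
|L_r^\mu(\zeta v_r)-\zeta A_rv_r|\leq C\eps^{1/8}\Theta\qquad\text{whenever }\|\mu\|_2\leq R .
\end{equation}

Only $|z|_H\leq5R$ matters. Set $p_i=\kappa_i(z)+\Delta/\eps$. By \eqref{mod} and Lemma \ref{reg}(ii),
$$
|\hat b^i-b^i|+\|\hat\sigma^i-\sigma^i\|\leq C\lambda\eps p_i,\qquad\|\hat\sigma^i\hat\sigma^{i*}-\sigma^i\sigma^{i*}\|\leq C\lambda\eps p_i^2 .
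$$
Suppose that $|\xi_i|\leq p_i$ for all $i$. By \eqref{pi}, $|\xi|_H^2\leq C\Theta$ and $|\Pi_i\xi|_H\leq Cp_i$. Moreover $p_i^4/\kappa_i^2\leq8\kappa_i^2+8\Delta^4/\eps^4$, so the sum in \eqref{eta} is at most $C\Theta^2$. It follows that
\begin{equation}\label{hess}
|D^2v_r[\xi,\xi]|=\big|\mE\big(D^2\psi^\rho(Z_t)[\xi_t,\xi_t]+D\psi^\rho(Z_t)\eta_t\big)\big|\leq CL\Big(\frac1\rho+\frac{\lambda\sqrt\delta}\eps\Big)\Theta .
\end{equation}

Now let $q_i$ be positive semidefinite matrices with $\|q_i\|\leq p_i^2$. Take $\xi_i=q_i^{1/2}\theta_i$, where all coordinates of all the $\theta_i$ are independent symmetric signs. Then $|\xi_i|\leq\sqrt k\,p_i$, and the mean of $D^2v_r[\xi,\xi]$ is $\sum_iq_i:D_{ii}^2v_r$. So this sum also obeys the bound in \eqref{hess}. By taking positive and negative parts, the same holds for symmetric $q_i$. The drift terms contribute at most $CL\lambda\eps\Theta$. We obtain
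$$
|(L_r^\mu-A_r)v_r|\leq CL\big(\lambda\eps/\rho+\lambda^2\sqrt\delta\big)\Theta\leq C\eps^{1/8}\Theta .
$$

It remains to bound $L_r^\mu(\zeta v_r)-\zeta L_r^\mu v_r$. This vanishes for $|z|_H<3R$. Elsewhere it is at most $C(|v_r|+|Dv_r|)$, because $\sum_iw_i(|\hat b^i|^2+\|\hat\sigma^i\|^2)\leq C$. The function $\psi^\rho$ is supported in the ball of radius $2R$. For $3R\leq|z|_H\leq5R$, Chebyshev's inequality gives $\mP(|Z_t|_H\leq2R)\leq C\delta$. Hence $|v_r|+|Dv_r|\leq CL\sqrt\delta$ there, by the Cauchy-Schwarz inequality. This proves \eqref{err}.

\emph{Step 4: one time step.}
Let $\Upsilon(z)=\chi(2\log[z]/\log R)$. It equals $1$ for $[z]^2\leq R$ and $0$ for $[z]\geq R$. Also $|D^l\Upsilon|\leq C_*[z]^{-l}/\log R$ for $l=1,2$, so that $|A_r\Upsilon|\leq C_*/\log R$. Let $L_0\geq1$ be a Lipschitz constant for $\Upsilon$ which is independent of $N$. Let $\cK(L)$ be the set of $L$-Lipschitz functions with $|\psi|\leq\Upsilon$.

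Take $\psi\in\cK(L)$ with $L_0\leq L\leq\eps^{-1/16}$, and $0\leq t-s\leq\delta$. With $v$ as in Step 3, define
$$
\psi'=(-\Upsilon)\vee(v_s\wedge\Upsilon)\in\cK\big(L\exp(C_0\lambda(t-s))\big).
$$
Since $\zeta=1$ on the support of $\Upsilon$, and $|v_s|\leq Q_{s,t}\Upsilon+2L\rho$, we have
$$
|\zeta v_s-\psi'|\leq(|v_s|-\Upsilon)^+\leq\frac{C_*(t-s)}{\log R}+2L\rho,\qquad|\zeta v_t-\psi|\leq2L\rho .
$$
Furthermore $\zeta v_r=\zeta v_t+\int_r^t\zeta A_uv_u\dif u$, and the integrand is bounded in $C^2$ with fixed compact support. So \eqref{lift} and Fubini's theorem give
$$
\la M_t,\zeta v_t\ra-\la M_s,\zeta v_s\ra=\int_s^t\big(\la M_r,L_r^\mu(\zeta v_r)-\zeta A_rv_r\ra+\la G_r,\zeta v_r\ra\big)\dif r .
$$
Using \eqref{err} and $L\rho\leq\eps^{5/8}=\eps^{1/8}\delta$, we arrive at
\begin{equation}\label{step}
|\la M_t,\psi\ra-\la M_s,\psi'\ra|\leq C\eps^{5/8}+\int_s^t\Big(\|g_r\|+\frac{C_*\bar\nu}{\log R}+\frac C{\eps^2}\la|M_r|,\Delta^2\ra\Big)\dif r .
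\end{equation}

\emph{Step 5: iteration over scales.}
Put $\eps_j=\exp(-2^j)$, $\lambda_j=\omega(\eps_j)/\eps_j$ and $\tau_j=2^j/(32C_0\lambda_j)$. As $\int_{\eps_{j+1}}^{\eps_j}\dif r/\omega(r)\leq2^j/\lambda_j$, Osgood's condition gives $\sum_j\tau_j=\infty$. Call $j$ good if $\lambda_j\leq\eps_j^{-1/32}$. For the other indices $\tau_j\leq C2^j\eps_j^{1/32}$, which is summable. Thus the sum of $\tau_j$ over good indices diverges.

Fix $t$, and a Lipschitz function $F$ on $E_k$ with bounded support and $|F|\leq1$. Take $R$ so large that $|F\circ\iota|\leq\Upsilon$ for all $N$. Then take $j_0$ so large that $\eps_{j_0}^{-1/32}$ exceeds $L_0$ and the Lipschitz constant of $F$. Going backwards from $t$, cover $[0,t]$ by consecutive blocks of lengths $\tau_j$, where $j\geq j_0$ increases through the good indices. Shorten the last block so that it ends at $0$, and call its index $j_1$. These choices do not involve $N$.

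Divide block $j$ into at most $T\eps_j^{-1/2}+1$ intervals of length at most $\eps_j^{1/2}$. Starting from $F\circ\iota$, apply Step 4 on each interval, with $\eps=\eps_j$ in block $j$. This is allowed because, across block $j$, the Lipschitz bound grows from $\eps_j^{-1/32}$ to at most
$$
\eps_j^{-1/32}\exp(C_0\lambda_j\tau_j)=\eps_j^{-1/16}=\eps_{j+1}^{-1/32}.
$$
The function reached at time $0$ is bounded by $1$. Summing \eqref{step},
\begin{align*}
|\la M_t,F\circ\iota\ra|&\leq\|\nu_0\|+\int_0^t\|g_r\|\dif r+\frac{C_*\bar\nu T}{\log R}\\
&\quad+C\sum_{j\geq j_0}\eps_j^{1/8}+\frac C{\eps_{j_1}^2}\int_0^T\la|M_r|,\Delta^2\ra\dif r .
\end{align*}
As $N\to\infty$, the left side tends to $|\la\nu_t,F\ra|$ and the last term vanishes by \eqref{lln}. Next let $j_0\to\infty$, and then $R\to\infty$. The supremum of $|\la\nu_t,F\ra|$ over such $F$ is $\|\nu_t\|$.
\end{proof}

\section{The pathwise uniqueness for signed solutions to the space-distribution dependent Zakai equation}\label{uni}

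We begin by defining solutions and constructing one of them. Uniqueness is then proved first for strong solutions and afterwards for weak ones.

\subsection{The framework}

Write $\sigma=(\sigma_0,\sigma_1)$. We use the following assumptions.
\begin{enumerate}
\item[$(\mathbf H_1)$] The pair $(b_1,\sigma)$ is Borel, has linear growth, and has an Osgood modulus $\omega$ on $E$.
\item[$(\mathbf H_2)$] The functions $b_2$, $\sigma_2$ and $\sigma_2^{-1}$ are bounded and Borel.
\item[$(\mathbf H_3)$] Either $\sigma_1=0$, or on each bounded subset of $E$ there is $C$ such that $|h(t,e)-h(t,e')|\leq C\omega(\varrho(e,e'))$ for all $t$.
\end{enumerate}
The hypotheses of Sections 4 and 5 of \cite{LQ} imply $(\mathbf H_1)$ and $(\mathbf H_2)$, with $\omega(r)=Cr\log(3+1/r)$.

Let $\mL_t$ be the operator $\cA_t$ with both pairs equal to $(b_1,\sigma)$. Put $\mB_tF=h(t,\cdot)F+\sigma_1^*(t,\cdot)\partial_xF$.

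\begin{definition}\label{sol}
Let $U$ be an $m$-dimensional Brownian motion for a filtration $(\sF_t)$ satisfying the usual conditions. A weak solution of the Zakai equation is a progressively measurable $\fM(E)$-valued process $\Sigma$ with $\sup_t\mE\|\Sigma_t\|^2<\infty$ such that, for every $F\in\cT_n$ and $t$, almost surely
\begin{equation}\label{zakai}
\la\Sigma_t,F\ra=\la\Sigma_0,F\ra+\int_0^t\la\Sigma_s,\mL_sF\ra\dif s+\int_0^t\la\Sigma_s,\mB_sF\ra\cdot\dif U_s .
\end{equation}
It is strong if it is adapted to the completion $\sG_t$ of $\sF_0\vee\sigma(U_s:s\leq t)$. Modifications of one process are identified.
\end{definition}

\begin{remark}
The solutions in \cite[Definitions 4.3 and 5.1]{LQ} are solutions in this sense. Their test class contains $\cT_n$ and the constants. Their mass starts from $1$ and satisfies $\dif\la\Sigma_t,1\ra=\la\Sigma_t,h\ra\cdot\dif U_t$, so it has bounded second moments.
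\end{remark}

For each $N$ and each ball of integer radius, choose a countable $C^2$-dense set of kernels supported in that ball. Enumerate the corresponding functions as $F_1,F_2,\dots$. By \eqref{c2} they separate $\fM(E)$, and it suffices to check \eqref{zakai} for them.

Under $(\mathbf H_1)$ the signal is well posed, by the usual argument with Lipschitz approximations and Bihari's lemma (compare \cite{DQ}). The estimate needed is
$$
\mE[r\omega(r)]\leq4\sqrt D\,\omega(\sqrt D),\qquad D=\mE r^2,
$$
for a random variable $r\geq0$, which is \eqref{mod} with $\eps=\sqrt D$. Given $s$ and $e=(x,\mu)$, let $\mu_t$ be the law of the signal started from $\mu$ at time $s$. Let $X$ solve the first equation of \eqref{sys} from $x$, with $\mu_t$ in place of $\sL_{X_t}$. Then $\bX_t^{s,e}=(X_t,\mu_t)$ is a continuous Markov process in $E$ whose law depends continuously on $e$. Denote its transition operators by $P_{s,t}$.

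For $\bX=\bX^{0,e}$ and $h_s=h(s,\bX_s)$, put
$$
\tilde V_t=V_t+\int_0^th_s\dif s,\qquad\Gamma_t=\exp\Big(\int_0^th_s\cdot\dif\tilde V_s-\frac12\int_0^t|h_s|^2\dif s\Big).
$$
Under $\dif\tilde\mP=\Gamma_T^{-1}\dif\mP$, the pair $(W,\tilde V)$ is a Brownian motion. For $F\in\cT_n$,
\begin{equation}\label{ito}
\dif\big(\Gamma_tF(\bX_t)\big)=\Gamma_t\Big(\mL_tF\,\dif t+\mB_tF\cdot\dif\tilde V_t+\sigma_0^*\partial_xF\cdot\dif W_t\Big),
\end{equation}
the functions being evaluated at $\bX_t$. To see this, apply It\^o's formula to the kernel, with $N$ independent copies of the signal in the variables $z_1,\dots,z_N$, and integrate the copies out.

Choose a regular conditional law of the path $(\Gamma,\bX^{0,e})$ given $\tilde V=v$, jointly Borel in $(e,v)$. It defines the filters started from points,
$$
\la K_t(e,v),F\ra=\tilde\mE\big[\Gamma_tF(\bX_t^{0,e})\,\big|\,\tilde V=v\big].
$$

\begin{lemma}\label{exist}
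Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. Let $\Sigma_0$ be $\sF_0$-measurable with $\mE\|\Sigma_0\|^2<\infty$. Then
\begin{equation}\label{S}
S_t=\int_EK_t(e,U)\,\Sigma_0(\dif e)
\end{equation}
is a strong solution with weakly continuous paths.
\end{lemma}

\begin{proof}
Future increments of $\tilde V$ are independent of the past, so $K_t(e,\tilde V)$ is adapted to the completed filtration of $\tilde V$. Condition \eqref{ito} on $\tilde V$. The integrands are square integrable, so the $\dif W$ integral disappears and conditioning commutes with the other two integrals. Thus $K(e,U)$ solves \eqref{zakai} from $\delta_e$. Moreover $\mE\sup_t\|K_t(e,U)\|^2\leq\tilde\mE\sup_t\Gamma_t^2\leq C$, uniformly in $e$. Since $\Sigma_0$ is independent of $U$, the stochastic Fubini theorem gives the equation for $S$. Continuity follows by dominated convergence.
\end{proof}

\subsection{Strong solutions}

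Here the sensor is only measurable. We test against exponential martingales, a method going back to Krylov, Rozovskii and Bensoussan (see \cite[Chapter 4]{BC}).

\begin{theorem}\label{strong}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. Every weak solution satisfies
$$
\mE[\la\Sigma_t,F\ra\,|\,\sG_t]=\la S_t,F\ra
$$
for all bounded Borel $F$. In particular, $S$ is the only strong solution with initial value $\Sigma_0$.
\end{theorem}

\begin{proof}
Let $\vartheta$ be bounded and $\sF_0$-measurable, and let $f:[0,T]\to\mR^m$ be bounded and Borel. Let $\mathcal E$ be the stochastic exponential of $\int f\cdot\dif U$, and put $\nu_t=\mE[\vartheta\,\mathcal E_t(\Sigma_t-S_t)]$. The product rule gives
$$
\la\nu_t,F\ra=\int_0^t\la\nu_s,\mL_sF+f_s\cdot\mB_sF\ra\dif s,\qquad F\in\cT_n .
$$
The stochastic integrals have mean zero by the second moment bounds. This is \eqref{lin} with $\beta=b_1+\sigma_1f$, $\alpha=\sigma$ and $g=(f\cdot h)\nu$. By \eqref{mod}, Theorem \ref{key} applies, so $\nu_t=0$. The variables $\vartheta\,\mathcal E_t$ are total in $L^2(\sG_t)$, which proves the identity. For a strong solution, apply it to $F_1,F_2,\dots$.
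\end{proof}

Form $\Gamma,\tilde V,\tilde\mP$ as above for the signal in \eqref{sys}. Let $\Lambda_t$ be the conditional law of $(X_t,\sL_{X_t})$ given $\sF_t^Y$, and let $\tilde\Lambda_t$ be its unnormalized version.

\begin{corollary}
Under $(\mathbf H_1)$ and $(\mathbf H_2)$, Theorems 4.8 and 4.9 of \cite{LQ} hold without their hypothesis on the filtered martingale problem. That is, $\Lambda$ and $\tilde\Lambda$ are the only strong solutions of the Kushner-Stratonovich and Zakai equations considered there.
\end{corollary}

\begin{proof}
Work under $\tilde\mP$ with $U=\tilde V$ and the filtration $\sF_t^Y=\sF_0^Y\vee\sF_t^{\tilde V}$. Conditioning \eqref{ito} shows that $\tilde\Lambda$ is a strong solution, and Theorem \ref{strong} shows that it is the only one. Let $\Pi$ be a probability valued solution of the Kushner-Stratonovich equation from $\Lambda_0$. With $\bar h_t=\la\Pi_t,h\ra$, this means
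$$
\dif\la\Pi_t,F\ra=\la\Pi_t,\mL_tF\ra\dif t+\big(\la\Pi_t,\mB_tF\ra-\la\Pi_t,F\ra\bar h_t\big)\cdot(\dif\tilde V_t-\bar h_t\dif t).
$$
Multiplying $\Pi$ by the stochastic exponential of $\int\bar h\cdot\dif\tilde V$ gives a strong solution of \eqref{zakai}, which must be $\tilde\Lambda$. Normalizing, we get $\Pi=\Lambda$.
\end{proof}

\subsection{Weak solutions}

For weak solutions we pass to the tensor square, as Lucic and Heunis \cite{LH} do.

\begin{theorem}\label{weak}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$. Then every weak solution of \eqref{zakai} is given by \eqref{S}.
\end{theorem}

\begin{proof}
Put $\bar\Sigma=\Sigma-S$ and $\nu_t=\mE[\bar\Sigma_t\otimes\bar\Sigma_t]$. This is a norm bounded family of signed measures on $E\times E$. For $F,F'\in\cT_n$, the product rule gives
\begin{equation}\label{two}
\la\nu_t,F\otimes F'\ra=\int_0^t\Big\la\nu_s,\ \mL_sF\otimes F'+F\otimes\mL_sF'+\sum_{j=1}^m\mB_s^jF\otimes\mB_s^jF'\Big\ra\dif s .
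\end{equation}
Embed $E\times E$ in $E_{2n}$ by $(e,e')\mapsto((x,x'),\mu\otimes\mu')$. At a general point of $E_{2n}$, let $\mu,\mu'$ be the two marginals of the measure variable, which are $1$-Lipschitz functions of it. Omitting $t$, define
$$
\beta=\begin{pmatrix}b_1(e)+\sigma_1(e)h(e')\\ b_1(e')+\sigma_1(e')h(e)\end{pmatrix},\qquad
\alpha=\begin{pmatrix}\sigma_0(e)&0&\sigma_1(e)\\ 0&\sigma_0(e')&\sigma_1(e')\end{pmatrix},
$$
and $c=h(e)\cdot h(e')$. For the second pair take the drift $(b_1(e),b_1(e'))$ and the block diagonal matrix with blocks $\sigma(e),\sigma(e')$. The operator in \eqref{two} is then $\cA_s+c$. By $(\mathbf H_1)$--$(\mathbf H_3)$ and \eqref{mod}, these coefficients satisfy the hypotheses of Theorem \ref{key} with a multiple of $\omega$.

On product measures, the kernel of a function in $\cT_{2n}$ becomes
$$
\psi\big(a+a',(z_0,z_0'),\dots,(z_N,z_N')\big),\qquad a=\|\mu\|_2^2,\quad a'=\|\mu'\|_2^2 .
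$$
For $a,a'\geq0$ this agrees with a smooth compactly supported function of $(a,z)$ and $(a',z')$. Such a function is a $C^2$ limit of sums of tensor products supported in a fixed ball. By \eqref{gen}, equation \eqref{two} therefore extends to $\cT_{2n}$. Theorem \ref{key} gives $\nu_t=0$. Hence $\mE\la\bar\Sigma_t,F_j\ra^2=0$ for every $j$.
\end{proof}

The same proof allows dependence on the observation, which is excluded from the uniqueness results of \cite{LQ}.

\begin{corollary}
Assume $(\mathbf H_1)$. Let $\dif Y_t=\sigma_2(t,Y_t)\dif U_t$, where $\sigma_2$ is Borel, Lipschitz in $y$ and of linear growth, uniformly in $t$. Let $h(t,e,y)$ be bounded and Borel. Suppose that on each bounded set it has modulus of continuity $C\omega$ in $(e,y)$, uniformly in $t$. Then two weak solutions of \eqref{zakai} with sensor $h(t,\cdot,Y_t)$, driven by $U$ and with the same initial value, coincide.
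\end{corollary}

\begin{proof}
Let $\bar\Sigma$ be their difference, and use $\nu_t=\mE[\bar\Sigma_t\otimes\bar\Sigma_t\otimes\delta_{Y_t}]$. The drift $\beta$ acquires the row $\sigma_2(y)(h(e,y)+h(e',y))$, and $\alpha$ acquires the row $(0,0,\sigma_2(y))$. Apply Theorem \ref{key} on $E_{2n+m}$, with measure variable $\mu\otimes\mu'\otimes\delta_0$ and with zero rows added to the second pair.
\end{proof}

\section{Superposition between the space-distribution dependent Zakai equation and its Fokker-Planck equation}\label{sup}

From here on the sensor again does not depend on the observation. We define the Fokker-Planck equation, prove the superposition principle, and then return to the nonnegative setting of \cite{LQ}.

\subsection{The Fokker-Planck equation}

Consider the functions
$$
G(\Sigma)=g(\la\Sigma,F^1\ra,\dots,\la\Sigma,F^l\ra),\qquad g\in C_b^2(\mR^l),\quad F^i\in\cT_n,
$$
and put
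$$
\mathbf L_tG(\Sigma)=\sum_i\partial_ig\,\la\Sigma,\mL_tF^i\ra+\frac12\sum_{i,j}\partial_{ij}^2g\,\la\Sigma,\mB_tF^i\ra\cdot\la\Sigma,\mB_tF^j\ra .
$$

\begin{definition}\label{fpdef}
A measurable family $(\Xi_t)$ of probability measures on $\fM(E)$ solves the Fokker-Planck equation if $\sup_t\int\|\Sigma\|^2\Xi_t(\dif\Sigma)<\infty$ and, for all such $G$ and all $t$,
\begin{equation}\label{fp}
\int G\,\dif\Xi_t=\int G\,\dif\Xi_0+\int_0^t\int\mathbf L_sG\,\dif\Xi_s\,\dif s .
\end{equation}
\end{definition}

\subsection{The superposition principle}

We use the following theorem of Trevisan \cite[Theorem 2.5]{Tr}. Let $(\gamma_t)$ be a weakly continuous curve of probability measures solving a Fokker-Planck equation on $\mR^l$. Suppose that the drift and the diffusion matrix are Borel and integrable with respect to $\gamma_t(\dif y)\dif t$. Then the associated martingale problem has a solution on $C([0,T];\mR^l)$ with marginals $\gamma_t$. The passage through $\mR^\mN$ in the proof of (i) follows the approach of \cite{LSZ,Q}.

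\begin{theorem}\label{super}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$.

(i) A family $(\Xi_t)$ solves \eqref{fp} if and only if there is a weak solution of \eqref{zakai} with $\sL_{\Sigma_t}=\Xi_t$ for all $t$.

(ii) Fix $\Xi_0$ with $\int\|\Sigma\|^2\dif\Xi_0<\infty$. The following are equivalent:
\begin{enumerate}[(a)]
\item equation \eqref{fp} has only one solution starting from $\Xi_0$;
\item weak solutions with initial law $\Xi_0$ are pathwise unique;
\item every weak solution with initial law $\Xi_0$ is given by \eqref{S};
\item all weak solutions with initial law $\Xi_0$ have the same finite dimensional distributions.
\end{enumerate}
If $\Xi_0$ is carried by nonnegative measures, the equivalence also holds within the class of nonnegative solutions.

(iii) If $(\mathbf H_3)$ holds as well, these statements are true for every such $\Xi_0$, and $\Xi_t$ is the law of $S_t$.
\end{theorem}

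\begin{proof}
(i) The marginals of a weak solution satisfy \eqref{fp}, by It\^o's formula and \eqref{c2}. Conversely, let $(\Xi_t)$ solve \eqref{fp}. The map $J\Sigma=(\la\Sigma,F_j\ra)_{j\geq1}$ is a Borel injection of $\fM(E)$ into $\mR^\mN$. By the Lusin-Souslin theorem its image and its inverse are Borel. Extend $J^{-1}$ by $0$ off the image, and put
$$
\gamma_t=\Xi_t\circ J^{-1},\qquad p_j(t,y)=\la J^{-1}y,\mL_tF_j\ra,\qquad q_j(t,y)=\la J^{-1}y,\mB_tF_j\ra .
$$
The functions $p_j$ and $q_i\cdot q_j$ belong to $L^1:=L^1(\gamma_t(\dif y)\dif t)$. On cylindrical test functions, $\gamma$ solves the Fokker-Planck equation of the operator
$$
\mathcal G=\sum_jp_j\partial_j+\frac12\sum_{i,j}q_i\cdot q_j\,\partial_{ij}^2 .
$$

The projection of $\gamma$ on the first $l$ coordinates is weakly continuous. It solves the equation whose coefficients are the conditional expectations of $p_j$ and $q_i\cdot q_j$ given $(t,y^1,\dots,y^l)$. Trevisan's theorem provides a martingale solution $\mQ^l$. We view it on $C([0,T];\mR^\mN)$ by setting the other coordinates to zero.

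For fixed $j$, the densities of the drift and of the quadratic variation of $y^j$ are uniformly integrable under $\dif t\otimes\mQ^l$, $l\geq j$. This is because they are distributed as conditional expectations of fixed $L^1$ functions. So the drifts and the quadratic variations are tight in $C[0,T]$. The martingale parts, being time changed Brownian motions, are tight too. Let $\mQ$ be a limit point of $(\mQ^l)$. Its marginals are $\gamma_t$.

Let $g$ be a $C_c^2$ function of finitely many coordinates, and let $\mathcal G^l$ be the generator of $\mQ^l$. For a bounded continuous cylindrical function $f(t,y)$ and large $l$, Jensen's inequality gives
$$
\mE^{\mQ^l}\int_0^T|\mathcal G^lg-f|(t,y_t)\dif t\leq\|\mathcal Gg-f\|_{L^1}=\mE^{\mQ}\int_0^T|\mathcal Gg-f|(t,y_t)\dif t .
$$
Such $f$ are dense in $L^1$, so the martingale property passes to the limit. Under $\mQ$, therefore, the processes $N_t^j=y_t^j-y_0^j-\int_0^tp_j\dif s$ are continuous square integrable martingales with covariations $\int q_i\cdot q_j\,\dif s$.

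Choose $c_j>0$ with $\sum_jc_j^2\,\mE^\mQ\int_0^T|q_j|^2\dif t<\infty$. Then $\mathsf N=(c_jN^j)$ is an $\ell^2$-valued martingale. Its covariance density is $\mathsf q\mathsf q^*$, where $\mathsf q:\mR^m\to\ell^2$ has rows $c_jq_j(t,y_t)$. Let $\mathsf q^+$ be the Moore-Penrose inverse of this finite rank operator. Adjoin an independent Brownian motion $U'$ and set
$$
U=\int\mathsf q^+\dif\mathsf N+\int(I-\mathsf q^+\mathsf q)\dif U' .
$$
By L\'evy's theorem, $U$ is a Brownian motion. The martingale $\mathsf N-\int\mathsf q\,\dif U=\int(I-\mathsf q\mathsf q^+)\dif\mathsf N$ has zero quadratic variation, so $N^j=\int q_j\cdot\dif U$. For each $t$, the point $y_t$ lies almost surely in the image of $J$. Hence $\Sigma_t=J^{-1}y_t$ has law $\Xi_t$ and satisfies \eqref{zakai} for every $F_j$. It is a weak solution.

(ii) Suppose (a). Let $\Sigma^1,\Sigma^2$ be weak solutions on one filtered space, with the same Brownian motion and the same initial value of law $\Xi_0$. By linearity, $\Sigma^3=(\Sigma^1+\Sigma^2)/2$ is another one. By (i) and (a), all three have the same marginals. The parallelogram identity gives
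$$
\mE\la\Sigma_t^1-\Sigma_t^2,F_j\ra^2=2\mE\la\Sigma_t^1,F_j\ra^2+2\mE\la\Sigma_t^2,F_j\ra^2-4\mE\la\Sigma_t^3,F_j\ra^2=0 .
$$
This is (b). Lemma \ref{exist} shows that (b) implies (c). Next, (c) implies (d), since $\Sigma_0$ and $U$ are independent. Finally, (d) implies (a) by (i), existence being provided by $S$. Each step preserves nonnegativity.

(iii) Theorem \ref{weak} gives (c).
\end{proof}

\subsection{Nonnegative solutions}

The formulation in \cite{LQ} asks for continuous paths. It uses the nonseparable class $C_b^{2,2}(E)$ of bounded uniformly continuous $F$ for which $\partial_xF$, $\partial_x^2F$, $\partial_\mu F$, $\partial_u\partial_\mu F$ and $\partial_\mu^2F$ are bounded and continuous. It also requires integrability of
$$
\cN_t(x,\mu)=\big(|b_1|+\|\sigma\|^2\big)(t,x,\mu)+\int\big(|b_1|+\|\sigma\|^2\big)(t,u,\mu)\,\mu(\dif u).
$$
The next result gives the converse left open in \cite[Remark 5.6]{LQ}, for this test class.

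\begin{proposition}\label{nonneg}
Assume $(\mathbf H_1)$ and $(\mathbf H_2)$. Let $(\Xi_t)$ be a measurable family of laws on nonnegative measures with
$$
\int\|\Sigma\|^2\dif\Xi_0+\int_0^T\int\la\Sigma,\cN_t\ra\,\Xi_t(\dif\Sigma)\dif t<\infty .
$$
Suppose that \eqref{fp} holds with the $F^i$ taken in $C_b^{2,2}(E)$. Then $(\Xi_t)$ is the family of marginals of a nonnegative, weakly continuous weak solution which satisfies \eqref{zakai} for all $F\in C_b^{2,2}(E)$.
\end{proposition}

\begin{proof}
Say that $F^{(l)}\to F$ \emph{with domination} if $F^{(l)}$, $\partial_xF^{(l)}$ and $\mL_tF^{(l)}$ converge pointwise to the corresponding expressions for $F$, the first two are uniformly bounded, and $|\mL_tF^{(l)}|\leq C(1+\cN_t)$. In that case
\begin{equation}\label{dom}
|\la\Sigma,\mB_tF^{(l)}\ra|^2\leq C\|\Sigma\|\la\Sigma,1+\cN_t\ra\qquad\text{for }\Sigma\geq0 .
\end{equation}

\emph{Step 1: $(\Xi_t)$ satisfies Definition \ref{fpdef}.}
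Let $g_l(r)=r^2/(1+r^2/l)$. Since $r^2|g_l''|\leq6g_l$, the test function $g_l(\la\Sigma,1\ra)$ and Gronwall's lemma give the second moment bound. Given $F\in\cT_n$, replace $\|\mu\|_2^2$ in \eqref{test} by $\int g_l(|u|)\mu(\dif u)$. The resulting functions lie in $C_b^{2,2}(E)$ and converge to $F$ with domination. Indeed, $x$ and $\int g_l(|u|)\mu(\dif u)$ are bounded on their supports, the Hessians of $g_l(|u|)$ are uniformly bounded, and
$$
(1+r)g_l'(r)\leq1+3g_l(r),\qquad|b_1(t,u,\mu)|\leq|b_1(t,x,\mu)|+C(1+|u-x|).
$$
By \eqref{dom} we can pass to the limit in \eqref{fp}, provided that the test function carries a factor $\chi(\la\Sigma,1\ra/l')$. Then let $l'\to\infty$, using \eqref{c2} and the second moment bound. Theorem \ref{super}(i) now provides a weak solution $\Sigma$ with marginals $\Xi_t$.

\emph{Step 2: continuity.}
For $A\in\sF_s$, the measures $\mE[1_A\Sigma_t]$ and $\mE[1_A\Sigma_s]P_{s,t}$ solve the same equation \eqref{lin} on $[s,T]$. They agree by Theorem \ref{key}. Thus
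$$
\mE[\la\Sigma_t,f\ra\,|\,\sF_s]=\la\Sigma_s,P_{s,t}f\ra
$$
for bounded Borel $f$. In particular the mass is a nonnegative martingale.

Let $D\ni0$ be a finite set of times and let $\mathsf C\subset E$ be compact. Let $f_s(e)$ be the probability that $\bX_t^{s,e}\notin\mathsf C$ for some $t\in D\cap[s,T]$. By the Markov property, $(\la\Sigma_s,f_s\ra)_{s\in D}$ is a supermartingale, and it dominates $\Sigma_s(E\setminus\mathsf C)$. Hence
$$
\mP\Big(\max_{s\in D}\Sigma_s(E\setminus\mathsf C)>\eta\Big)\leq\frac1\eta\int_E\mP(\bX^{0,e}\text{ leaves }\mathsf C)\,(\mE\Sigma_0)(\dif e).
$$
The right side does not depend on $D$. It can be made arbitrarily small by the choice of $\mathsf C$, since finite measures on $C([0,T];E)$ are tight. So the measures $\Sigma_s$ with rational $s$ almost surely form a relatively compact set. As $s\to t$, their limit points are determined by the continuous right sides of \eqref{zakai} for $F_1,F_2,\dots$. This yields a nonnegative continuous modification.

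\emph{Step 3: the test class.}
By \eqref{dom}, equation \eqref{zakai} is stable under convergence with domination. Removing a factor $\chi(\|\mu\|_2^2/l)$ gives it for kernels $\psi(z)\in C_c^\infty$. Truncation and mollification then give it whenever $\psi$, $D_i\psi$ and $D_{ii}^2\psi$ are bounded and continuous. For $F\in C_b^{2,2}(E)$, take $\psi=F\circ\iota$. By the chain rule for empirical projections \cite[Chapter 5]{CD}, for $i\geq1$,
\begin{gather*}
D_i\psi=\frac1N\partial_\mu F(\iota z)(z_i),\\
D_{ii}^2\psi=\frac1N\partial_u\partial_\mu F(\iota z)(z_i)+\frac1{N^2}\partial_\mu^2F(\iota z)(z_i,z_i).
\end{gather*}
By symmetry and the law of large numbers, $\int F\circ\iota\,\dif\mu^{\otimes N}\to F$ with domination.
\end{proof}

\section{The necessity of Osgood's condition for the sensor}\label{nec}

In the examples of this section the signal has Lipschitz coefficients. So the system \eqref{sys} is well posed, and the strong solution of the Zakai equation is unique. A second weak solution appears because the signal cannot be recovered from the observation, although both are driven by the same single Brownian motion.

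The accumulation of time intervals at $0$ comes from Tsirelson's example \cite{Ts}. We replace his discontinuous drift by alternating sine shears with random phases, as in Pierrehumbert's model \cite{Pi}. Two trajectories are kept apart by a negative moment of their distance, in the spirit of \cite{BS}. That a linear stochastic equation can have solutions which are not functions of its noise is known from Le Jan and Raimond \cite{LR}.

\begin{lemma}\label{sine}
There is $C_1\geq1$ such that, for every Gaussian variable $\theta$ with variance at least $1$, every $c\in\mR$ and every $A\neq0$,
$$
\mE|\sin(c+A\cos\theta)|^{-1/4}\leq C_1\big(1+|A|^{-1/4}\big).
$$
\end{lemma}

\begin{proof}
The density of $\theta$ modulo $2\pi$ is bounded by an absolute constant. So $\cos\theta$ has density at most $C(1-u^2)^{-1/2}$, which belongs to $L^{3/2}(-1,1)$. Also $\int_{-1}^1|\sin(c+Au)|^{-3/4}\dif u\leq C(1+|A|^{-3/4})$. Apply H\"older's inequality.
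\end{proof}

\begin{theorem}\label{counter}
Let $T>0$. In each of the following cases there is a system satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$, with $m=1$, $\sigma_0=0$ and $\sigma_2=1$, for which statements (a)--(d) of Theorem \ref{super} fail among nonnegative solutions starting from $\delta_{(0,\delta_0)}$.

(i) Let $\omega_h$ be any modulus with $\int_0^1\dif r/\omega_h(r)<\infty$. One can take $n=2$, $b_1=0$, a bounded $\sigma_1$ depending only on $t$, and $h=h(t,x)$ with $|h(t,x)-h(t,x')|\leq\omega_h(|x-x'|)$.

(ii) One can take $n=3$ and coefficients depending only on $x$, with $b_1$ constant, $\sigma_1\in C_b^\infty$, and $h$ H\"older continuous of every order less than one.
\end{theorem}

\begin{proof}
(i) Put $K=(2C_1)^4$, $\ell_k=2^{-k}$ and $\tau_k=2K\ell_k/\omega_h(\ell_{k+1})$. Then
$$
\tau_k\leq8K\int_{\ell_{k+2}}^{\ell_{k+1}}\frac{\dif r}{\omega_h(r)},
$$
so $t_k=\sum_{i\geq k}\tau_i$ is finite and decreases to $0$. Choose $k_0$ such that $t_{k_0}\leq T$ and $\tau_k\geq\ell_k^2$ for all $k\geq k_0$. Let $u_k$ be the first unit vector of $\mR^2$ for even $k$, and the second for odd $k$. For $t\in(t_{k+1},t_k]$ and $k\geq k_0$, define
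$$
\sigma_1(t)=u_k,\qquad h(t,x)=-\frac12\,\omega_h(\ell_{k+1})\sin\frac{x\cdot u_{k+1}}{\ell_{k+1}},
$$
and let both vanish at other times. The sensor is bounded. It has the required modulus because $\frac12\omega_h(\ell)\min(2,r/\ell)\leq\omega_h(r)$.

The signal is $X_t=\int_0^t\sigma_1\dif V$. Since $\sigma_0=0$, formula \eqref{ito} shows that $\Sigma_t=\Gamma_t\delta_{\bX_t}$ is a nonnegative continuous weak solution under $\tilde\mP$, driven by $\tilde V$. If it were equal to $S$, then $X_{t_{k_0}}$ would be a function of $\tilde V$. By Theorem \ref{super}(ii), it is enough to exclude this.

We work under $\tilde\mP$, where $\dif X=\sigma_1(\dif\tilde V-h\,\dif t)$. During $(t_{k+1},t_k]$ only the coordinate $X\cdot u_k$ moves. Therefore $\theta_k=X_{t_k}\cdot u_k/\ell_k$ satisfies
\begin{equation}\label{rec}
\theta_k=\tfrac14\theta_{k+2}+K\sin\theta_{k+1}+\gamma_k,\qquad k\geq k_0 .
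\end{equation}
Here $\gamma_k=(\tilde V_{t_k}-\tilde V_{t_{k+1}})/\ell_k$ is Gaussian, has variance at least $1$, and is independent of $\sF_{t_{k+1}}$.

Fix $j>k_0$. Let $(\theta_j',\theta_{j+1}')$ be a copy of $(\theta_j,\theta_{j+1})$, independent of everything else. Define $\theta_k'$ for $k_0\leq k<j$ by \eqref{rec}, with the same $\gamma_k$. Put
$$
\delta_k=\tfrac12(\theta_k-\theta_k'),\qquad a_k=\tilde\mE|\sin\delta_k|^{-1/4}.
$$
For $k<j$ the noise cancels, and
\begin{equation}\label{diff}
\begin{aligned}
\delta_k&=\tfrac14\delta_{k+2}+\tfrac K2(\sin\theta_{k+1}-\sin\theta_{k+1}')\\
&=\tfrac14\delta_{k+2}+K\sin\delta_{k+1}\cos(\theta_{k+1}-\delta_{k+1}).
\end{aligned}
\end{equation}
Condition on $\sF_{t_{k+2}}$ and on $(\theta_j',\theta_{j+1}')$. Then $\delta_{k+2}$ is known, and $\theta_{k+1}$ is Gaussian with variance at least $1$.

For $k=j-1$, the first line of \eqref{diff} and Lemma \ref{sine} with $A=K/2$ give $a_{j-1}\leq2C_1$. For $k\leq j-2$, the variable $\delta_{k+1}$ is also known, by \eqref{diff} at index $k+1$. The second line of \eqref{diff} then gives
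$$
a_k\leq C_1+C_1K^{-1/4}a_{k+1}=C_1+\tfrac12a_{k+1}.
$$
By induction $a_{k_0}\leq2C_1$. Jensen's inequality yields $\tilde\mE\sin^2\delta_{k_0}\geq(2C_1)^{-8}$, whatever the value of $j$.

Let $\sH_j$ be generated by the increments of $\tilde V$ after $t_j$. Given $\sH_j$, the variables $\theta_{k_0}$ and $\theta_{k_0}'$ are independent and identically distributed. Hence
$$
\tilde\mE\big|\tilde\mE[\exp(\mathrm i\theta_{k_0})\,|\,\sH_j]\big|^2=\tilde\mE\cos(2\delta_{k_0})\leq1-2(2C_1)^{-8}.
$$
The $\sigma$-fields $\sH_j$ increase to $\sigma(\tilde V)$. If $\theta_{k_0}$ were a function of $\tilde V$, the left side would tend to $1$ by martingale convergence. This contradiction proves (i).

(ii) Take instead $\tau_k=k^{-2}$. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$, and put $\varphi_k(t)=\varphi((t-t_{k+1})/\tau_k)$. On $(t_{k+1},t_k]$, for $k\geq k_0$, define
$$
\sigma_1(t)=\exp(-\sqrt k)\,\varphi_k(t)u_k,\qquad h(t,x)=-Kk^2\exp(\sqrt k)\,\ell_k\varphi_k(t)\sin\frac{x\cdot u_{k+1}}{\ell_{k+1}},
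$$
and extend both by zero to all $t\in\mR$. Then $\sigma_1\in C_b^\infty$. For $0<\vartheta<1$, the $k$-th piece of $h$ has $C^\vartheta$ norm in $(t,x)$ at most $Ck^4\exp(\sqrt k)2^{-k(1-\vartheta)}$, which is summable.

Recursion \eqref{rec} still holds, with $\gamma_k=\ell_k^{-1}\exp(-\sqrt k)\int\varphi_k\dif\tilde V$. Its variance $4^kk^{-2}\exp(-2\sqrt k)$ is at least $1$ if $k_0$ is large. So the argument of (i) applies. Finally, make time a third coordinate of the signal, with drift $1$ and no noise.
\end{proof}

Theorems \ref{super}(iii) and \ref{counter}(i) combine into the following criterion.

\begin{corollary}
For a modulus $\omega$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\int_0^1\dif r/\omega(r)=\infty$.
\item In all dimensions, for every Borel pair $(b_1,\sigma)$ of linear growth with modulus $\omega$, and every bounded Borel sensor with $|h(t,e)-h(t,e')|\leq\omega(\varrho(e,e'))$, equation \eqref{fp} has at most one solution from each initial law.
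\end{enumerate}
The equivalence remains true if (b) is restricted to Lipschitz signal coefficients and to laws on nonnegative measures.
\end{corollary}

\section{Conclusion}\label{con}

Under $(\mathbf H_1)$ and $(\mathbf H_2)$, the Zakai equation on $\mR^n\times\cP_2(\mR^n)$ has exactly one strong solution among signed measures whose total variation has bounded second moments. The marginals of its weak solutions are exactly the solutions of the Fokker-Planck equation \eqref{fp}. With independent noises, weak solutions are unique as well. With correlated noises this depends on the sensor, and Osgood's condition separates the moduli which guarantee uniqueness from those which do not.

The criterion is a statement about moduli. It does not say that a particular model with a rougher sensor must have several solutions. Unbounded sensors and general path dependent coefficients are not treated here.

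\end{document}
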